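# Quantum-Inspired Principal Component Regression at the Cost of Its Variance Inflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known quantum-inspired algorithms for principal component regression (PCR) run in time polynomial in $\|X\|_F^2/\sigma_k^2$, a ratio that can be made arbitrarily large by changing the units of one variable. We show that the standard sampling data structure allows this ratio to be replaced by the variance inflation $\nu$ of the PCR estimator and an effective number of variables $s\le d$. For relative gap $\gamma$ and error $\epsilon$, the number of data points that must be read is $s\nu\min(s,\epsilon^{-2})/(\gamma^2\epsilon^2)$, up to a factor $O(\log s)$. We also give an algorithm whose runtime is polynomial in $s,\nu,1/\gamma,1/\epsilon$ and polylogarithmic in both dimensions. No norm or condition number appears in either bound.

**Keywords:** Principal Component Regression · Quantum-Inspired Algorithms · Collinearity · Sampling

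## 1 Introduction

Least squares fits a response $y\in\mathbb R^n$ by a combination of the columns of $X\in\mathbb R^{n\times d}$. When the columns are nearly collinear, the coefficients have large variance. Principal component regression treats this by regressing only on the top $k$ principal components. In terms of the truncated singular value decomposition, its coefficients are
$$\beta=V_k\Sigma_k^{-1}U_k^Ty .$$

Statisticians have a standard measure of how well the treatment worked. Let $D$ be the diagonal matrix of column norms $D_j=\|X(\cdot,j)\|$. For centered $X$ and uncorrelated errors of unit variance, the standardized coefficients $D\beta$ have covariance $DV_k\Sigma_k^{-2}V_k^TD$. Its diagonal entries are the *variance inflation factors* of the estimator [14]. Its largest eigenvalue is
$$\nu(X)=\max_{0\ne v\in\operatorname{range}V_k}\frac{\|Dv\|^2}{\|Xv\|^2},$$
which lies between the largest factor and the sum of the factors. It measures only the collinearity that survives the truncation.

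Chen et al. [4] compute PCR in time polylogarithmic in $n$ when $X$, $X^T$ and $y$ are stored in sampling trees. Their runtime is polynomial in $d$ and, among other parameters, in
$$K=\|X\|_F^2/\sigma_k^2 .$$
This ratio can be huge when PCR works perfectly. For orthonormal $x,x'$ and $L\ge1$, the matrix $X=(Lx,\ Lx,\ x')$ with $k=2$ has $\nu(X)=1$ and $K=2L^2+1$. This suggests a question: *is PCR cheap to compute whenever it succeeds in removing collinearity?* We show that, given a gap at $k$, it is, and we determine the cost.

### 1.1 Related Work

Quantum-inspired linear algebra began with Tang [18], building on Frieze, Kannan and Vempala [9]. Its regression algorithms have been improved several times [7, 11, 6, 2]. For example, Bakshi and Tang [2, Corollary 1.4] solve softly thresholded regression in time $\tilde O(K^2(\sigma_1/\sigma_k)^7/\epsilon^2)$. All these bounds grow polynomially with $K$ or its ridge analogue. Mande and Shao [13] and Chakrabarti et al. [3] prove lower bounds of $\tilde\Omega(K)$ and $\tilde\Omega(K^2)$ queries. They use well-conditioned systems in $\Theta(K)$ variables, so they do not address our question.

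The fast PCR algorithms of [10, 1, 15] read all of $X$. For small $d$, one can also avoid $K$ by changing the data structure, for instance by maintaining $X^TX$. We keep the trees as they are.

Rescaling columns is a standard way to precondition ordinary least squares, but in general it changes the principal components. Demmel and Veselić [8] showed that the scaled matrix nevertheless governs the sensitivity of an eigenproblem, provided it is well conditioned. In our setting it may be singular.

We borrow three ideas. Subtracting a penalty from a covariance matrix, and adding a penalty to the norm, are the two classical ways of smoothing functional principal components [16, 17]. Regression on an approximate principal subspace is analyzed in [15]. Hard instances that hide all information in the signs of the entries appear in [3].

### 1.2 Our Methods and Results

Define the effective number of variables
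$$s(X)=\sum_{j=1}^d\min\big(1,\,D_j^2/\sigma_k^2\big).$$
Then $s(X)\le\min(d,K)$ and $\nu(X)\le K$. Fix $k$, an integer $s\ge1$, and reals $\nu\ge1$ and $\gamma,\epsilon\in(0,1]$. We call $X$ **$(s,\nu,\gamma)$-regular** if
$$\sigma_k>0,\qquad s(X)\le s,\qquad \nu(X)\le\nu,\qquad \sigma_{k+1}^2\le(1-\gamma)\sigma_k^2 .$$
We call $\hat\beta$ an **$\epsilon$-solution** if both its fitted values and its coefficients are accurate:
$$\|X(\hat\beta-\beta)\|\le\epsilon\|y\|\quad\text{and}\quad\sigma_k\|\hat\beta-\beta\|\le\epsilon\|y\|.\tag{1}$$

Our main algorithm has the following outline.

1. Sample data points as if the large variables had been standardized, but keep the original units.
2. Subtract a small multiple of $D^2$ from the sampled Gram matrix.
3. Regress on the top $k$ eigenvectors of the result, using a second sample.

The first step can badly overestimate the variance of a discarded direction, such as the difference of two large and nearly equal columns. This happens only in directions where $\|Dv\|$ is large, and the second step suppresses those directions. The bound on $\nu(X)$ ensures that the retained components are hardly affected.

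In Theorems 1 and 2, $X$ is $(s,\nu,\gamma)$-regular and the input is stored as in Section 3.1. The algorithm is given $k,s,\nu,\gamma,\epsilon$, and needs no estimate of any singular value.

**Theorem 1.** *With probability at least $0.9$, Algorithm 1 returns an $\epsilon$-solution. It reads $2m$ rows, where*
$$m=O\!\left(\frac{s\nu\min(s,\epsilon^{-2})}{\gamma^2\epsilon^2}\log 2s\right),$$
*and it runs in time $O(md(d+\log n)+d^3)$.*

The polynomial dependence on $d$ can also be removed.

**Theorem 2.** *With probability at least $0.9$, Algorithm 2 returns a description of an $\epsilon$-solution $\hat\beta$ in time*
$$\mathcal T=\operatorname{poly}(s,\nu,1/\gamma,1/\epsilon)\operatorname{polylog}(nd).$$
*An entry of $\hat\beta$ can then be computed in time $\mathcal T$. If $\hat\beta\neq0$, an index $j$ can be drawn with probability $\hat\beta(j)^2/\|\hat\beta\|^2$ in expected time $O(\mathcal T\|y\|^2/(\sigma_k^2\|\hat\beta\|^2))$.*

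Taking $s=\nu=\lceil K\rceil$ recovers a runtime polynomial in $K$, though not the best known exponent. When $s$ and $\nu$ stay bounded and $K$ grows, the improvement over the earlier bounds is unbounded. Finally, the row count in Theorem 1 is optimal up to its logarithm, including the change from $\epsilon^{-4}$ to $\epsilon^{-2}$.

**Theorem 3.** *Let $s\ge8$, $\nu\ge4$, $\gamma\le1/4$ and $\epsilon\le1/24$. There is a family of centered $(s,\nu,\gamma)$-regular inputs with $k=2$ and $d\le s$ on which any algorithm that achieves either inequality in (1) with probability $2/3$ must, in the worst case, read entries of*
$$\Omega\!\left(\frac{s\nu\min(s,\epsilon^{-2})}{\gamma^2\epsilon^2}\right)$$
*distinct rows. This holds even if $y$ and all the magnitudes $|X(i,j)|$ are given for free.*

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The letter $C$ denotes a sufficiently large absolute constant. Arithmetic is exact, and an $r\times r$ symmetric eigendecomposition is charged $O(r^3)$ operations. We assume $y\ne0$, and in the upper bounds we may assume $s\le d$.

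Let $G=X^TX$ have eigenvalues $\lambda_i=\sigma_i^2$ in decreasing order and orthonormal eigenvectors $v_i$. Set $\lambda_{d+1}=0$. The eigenvectors form the matrix $(V_k\ V_\perp)$, and in this basis $G=\Lambda_+\oplus\Lambda_-$. Subscripts $+$ and $-$ denote the corresponding blocks of vectors and matrices. Empty blocks are allowed.

Since $D_j^2=\sum_iv_i(j)^2\lambda_i$, concavity gives $\min(1,D_j^2/\lambda_k)\ge\sum_iv_i(j)^2\min(1,\lambda_i/\lambda_k)$. Summing over $j$ yields
$$k+\operatorname{tr}\Lambda_-/\lambda_k\le s.\tag{2}$$

## 3 Linear Algebra via Sampling

### 3.1 Data Structure

We use the data structure of [4, Section 3.1]. A vector is stored in a balanced binary tree over dyadic intervals. A leaf holds the square and the sign of an entry, and an internal node holds the sum of the squares below it. A matrix is stored as one such tree per row, joined by an upper tree over the squared row norms.

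This provides *sample and query access* $SQ(A)$ to a stored matrix $A$. In logarithmic time one can read an entry, a row norm or $\|A\|_F$, sample a row by its squared norm, or sample an entry of a given row by its square. As in [4, Algorithm 2], the input consists of $X$, $X^T$ and $y$.

**Lemma 1.** *In time $O(s\log^2 2d)$ one can find a set $J$ of at most $s$ nonzero columns such that $F:=\sum_{j\notin J}D_j^2\le s\lambda_k$, together with a partition of the other columns into $O(s\log 2d)$ dyadic intervals.*

*Proof.* In the upper tree of $X^T$, keep a heap of nodes, initially containing only the root. Repeatedly remove the heaviest node. If it is a single column, add it to $J$, and otherwise insert its children. Stop after $s(\lceil\log_2d\rceil+1)$ removals, or when $|J|=s$, or when no positive weight remains. The nodes left in the heap form the partition.

Nodes of the tree are removed in nonincreasing order of weight. The columns below a node of weight greater than $\lambda_k$ contribute at least $1$ to $s(X)$. Hence each level has at most $s$ such nodes, and at most $s$ columns have $D_j^2>\lambda_k$. Under each stopping rule, therefore, $J$ contains all these columns. This gives $F\le s\lambda_k$. ∎

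We sample rows from the distribution
$$p_i=\frac13\left(\frac{y(i)^2}{\|y\|^2}+\frac1{|J|}\sum_{j\in J}\frac{X(i,j)^2}{D_j^2}+\frac1F\sum_{j\notin J}X(i,j)^2\right).$$
If $J=\emptyset$ or $F=0$, the undefined term is replaced by a copy of the first. To sample from either of the last two terms, choose a column and then an entry of that column. Using the partition, drawing $i$ and evaluating $p_i$ take time $O(s\log 2nd)$.

A **weighted sample** is the pair $(a,b)=(X(i,\cdot)^T,\,y(i))/\sqrt{p_i}$ with $i\sim p$.

**Lemma 2.** *A weighted sample satisfies $\mathbb E\,aa^T=G$, $\mathbb E\,ab=X^Ty$, $b^2\le3\|y\|^2$ and $\sum_{j\notin J}a(j)^2\le3F$. For every $v\in\mathbb R^d$,*
$$\langle a,v\rangle^2\le3s\big(\|Dv\|^2+\lambda_k\|v\|^2\big).\tag{3}$$
*The vector $u=\Lambda_+^{-1/2}a_+$ satisfies $\mathbb E\,uu^T=I$ and $\|u\|^2\le6s\nu$.*

*Proof.* The first claims follow from the definition of $p$, because a row with $p_i=0$ is zero. Since $|J|\le s$ and $F\le s\lambda_k$,
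$$\sum_{j\in J}\frac{a(j)^2}{D_j^2}+\sum_{j\notin J}\frac{a(j)^2}{\lambda_k}\le3s,$$
and Cauchy–Schwarz gives (3). Finally, $\|u\|^2$ is the maximum of $\langle a,v\rangle^2/\|Xv\|^2$ over $v\in\operatorname{range}V_k$. By (3), this is at most $3s(\nu+1)$. ∎

### 3.2 Technical Lemmas

The next three lemmas are known tools in the forms we need. The first is the matrix Bernstein inequality with intrinsic dimension.

**Lemma 3** (from [19, Theorem 7.3.1]). *Let $Y$ be a random matrix with $\|Y\|\le R$, $\|\mathbb EYY^T\|\le w$, $\|\mathbb EY^TY\|\le w$ and $\mathbb E\|Y\|_F^2\le sw$. With probability at least $0.99$, the average of $m\ge C(w/t^2+R/t)\log2s$ independent copies of $Y$ is within $t$ of $\mathbb EY$ in spectral norm.*

To obtain this form, apply the cited theorem to $Y-\mathbb EY$ with variance bounds $\mathbb EYY^T+we_1e_1^T$ and $\mathbb EY^TY$. Their direct sum has norm in $[w,2w]$ and intrinsic dimension at most $2s+1$.

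The second is a finite-dimensional relative $\tan2\Theta$ theorem; compare [12].

**Lemma 4.** *Let*
$$\mathcal M=\begin{pmatrix}P&Z^T\\Z&-Q\end{pmatrix},$$
*where $P,Q\succ0$, $P$ is $k\times k$, and $\|Q^{-1/2}ZP^{-1/2}\|\le\alpha\le1$. Then $\mathcal M$ has exactly $k$ positive eigenvalues. Their eigenvectors span a subspace $\{(z,Tz):z\in\mathbb R^k\}$ with*
$$\|T\|\le\alpha/2,\qquad\|Q^{1/2}TP^{-1/2}\|\le3 .$$

*Proof.* The quadratic form of $\mathcal M$ is positive definite on the first block and negative definite on the second. So there are exactly $k$ positive eigenvalues, and their spectral subspace meets the second block trivially. It is therefore the graph of some $T$. Its invariance under $\mathcal M$ gives
$$Z-QT=T(P+Z^TT).$$
Suppose $t=\|T\|>0$, and take unit vectors with $Tx=tw$ and $T^Tw=tx$. Put $p=x^TPx$, $q=w^TQw$ and $\zeta=w^TZx$. Multiplying the identity by $w^T$ and $x$ gives
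$$t(p+q)=(1-t^2)\zeta .$$
Thus $t\neq1$. If $t>1$, then $t\zeta<-(p+q)$, so the form takes the value $p+2t\zeta-t^2q<0$ at $(x,Tx)$. This is impossible on the positive subspace. Hence $t<1$, and $t(p+q)\le|\zeta|\le\alpha\sqrt{pq}\le\alpha(p+q)/2$.

For the last bound, nonnegativity of the form at $(z,Tz)$ gives
$$\|Q^{1/2}Tz\|^2\le\|P^{1/2}z\|^2+2\|P^{1/2}z\|\,\|Q^{1/2}Tz\|.$$
So $\|Q^{1/2}Tz\|\le(1+\sqrt2)\|P^{1/2}z\|$. ∎

The third is the usual algorithm with cost polynomial in $K$ [9, 7]. We include the argument for a fixed rank.

**Lemma 5.** *Suppose $A$ has relative gap $\gamma$ at $k$, and $K'\ge\|A\|_F^2/\sigma_k(A)^2$ is known. Let $\beta_A$ be the PCR coefficients of $y$ on $A$. Using $\operatorname{poly}(K',1/\gamma,1/\epsilon)$ operations and accesses to $SQ(A)$ and $y$, one can find a vector $z$ and a description of a matrix $R$ of rescaled rows of $A$, with $\|R\|_F=\|A\|_F$, such that with probability at least $0.96$,*
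$$\|R^Tz-\beta_A\|\le\epsilon\|y\|/\|A\|_F,\qquad\|z\|\le15\|y\|/\sigma_k(A)^2 .$$

*Proof.* Normalize $\|A\|_F=\|y\|=1$, and put $\lambda=\sigma_k(A)^2$. Form $R$ and $\tilde y$ from $r$ rows sampled by squared norm, dividing row $i$ and $y(i)$ by $\sqrt r\,\|A(i,\cdot)\|$. Form $S$ from $r$ columns of $R$ in the same way. Direct variance calculations show that each of
$$\|R^TR-A^TA\|_F,\qquad\|R^T\tilde y-A^Ty\|,\qquad\|SS^T-RR^T\|_F$$
has mean square at most $1/r$. Also $\mathbb E\|\tilde y\|^2\le1$. With probability at least $0.96$, all three errors are at most $\xi=10/\sqrt r$ and $\|\tilde y\|\le10$.

Let $f(x)$ be $0$ below $(1-2\gamma/3)\lambda$, be $1/x$ above $(1-\gamma/3)\lambda$, and be linear in between. Then $|f|\le3/(2\lambda)$, and $f$ has Lipschitz constant $O(K'^2/\gamma)$. The same Lipschitz constant applies to symmetric matrices in the Frobenius norm.

If $2\xi\le\gamma/(3K')$, Weyl's inequality shows that $f(SS^T)$ is the pseudo-inverse of the rank-$k$ truncation of $SS^T$. So we can compute $z=f(SS^T)\tilde y$ without knowing $\lambda$. Since $R^Tf(RR^T)=f(R^TR)R^T$ and $\beta_A=f(A^TA)A^Ty$, the error is $O(\xi K'^2/\gamma)$. Take $r=\lceil CK'^4/(\gamma\epsilon)^2\rceil$. ∎

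The last lemma is the structural fact behind Theorem 2. Although PCR depends on units, it barely changes when very large columns are shrunk to a norm determined by $\nu$.

**Lemma 6.** *Let $0<\eta\le1/4$ and $0<t\le\gamma\eta^2/(\nu\lambda_k)$. Let $\Gamma$ be diagonal, with entries $(1+tD_j^2)^{-1/2}$ for $j\in J$ and $1$ otherwise. Then $X'=X\Gamma$ has relative gap at least $\gamma/2$ at $k$, and*
$$\sigma_k(X')^2\ge\lambda_k/2,\qquad\|X'\|_F^2\le s/t+s\lambda_k .$$
*If $\beta'$ is the vector of PCR coefficients for $X'$, then $\Gamma\beta'$ is an $11\eta$-solution for $X$.*

*Proof.* The Frobenius bound follows from Lemma 1. Normalize $\lambda_k=\|y\|=1$, rescaling $t$ accordingly. For $u\in\mathbb R^n$, consider the ridge objectives
$$\phi(x)=\|u-Xx\|^2+\|x\|^2,\qquad\phi'(x)=\phi(x)+t\sum_{j\in J}D_j^2x(j)^2 .$$
Put $M=(XX^T+I)^{-1}$ and $M'=(X'X'^T+I)^{-1}$. The minimizers are $x_u=X^TMu$ and $x'_u=\Gamma X'^TM'u$, and the minima are $u^TMu$ and $u^TM'u$. In particular $H:=M'-M\succeq0$.

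If $u\in\operatorname{range}U_k$, then $x_u\in\operatorname{range}V_k$ and $\|Xx_u\|\le\|u\|$. Strong convexity and the definition of $\nu(X)$ give
$$\|x'_u-x_u\|^2\le\phi(x'_u)-\phi(x_u)\le u^THu\le\phi'(x_u)-\phi(x_u)\le\gamma\eta^2\|u\|^2.\tag{4}$$

In this proof, take blocks with respect to $\operatorname{range}U_k$ and its complement. The eigenvalues of $M$ are at most $\frac12$ on the first and at least $\frac12+\frac\gamma4$ on the second. Write $(\frac12+\frac\gamma8)I-M'$ in the form of Lemma 4. By (4),
$$P\succeq\tfrac\gamma{16}I,\qquad H_{++}\preceq16\eta^2P,\qquad Q\succ H_{--},\qquad Z=-H_{-+}.$$
Cauchy–Schwarz for the form $H$ shows that we may take $\alpha=4\eta$. Hence the top-$k$ left singular projectors $\Pi$ of $X$ and $\Pi'$ of $X'$ satisfy $\|\Pi-\Pi'\|\le2\eta$.

The count of positive eigenvalues gives $\sigma_k(X')^2>(4-\gamma)/(4+\gamma)\ge1-\gamma/2$. Since $X'X'^T\preceq XX^T$, we also have $\sigma_{k+1}(X')^2\le1-\gamma\le(1-\gamma/2)^2$. This proves the spectral claims.

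The fitted values satisfy $\|X(\Gamma\beta'-\beta)\|=\|(\Pi'-\Pi)y\|\le2\eta$, and consequently $\|V_k^T(\Gamma\beta'-\beta)\|\le2\eta$. For the other component, put
$$u=U_k'(I+\Sigma_k'^{-2})U_k'^Ty,$$
using the truncated decomposition of $X'$. Then $\Gamma\beta'=x'_u$, $\|u\|\le3$ and $\|u-\Pi u\|\le6\eta$. The linear map $u\mapsto x'_u$ has norm at most $1$, so (4) gives $\|x'_u-x_{\Pi u}\|\le6\eta+3\eta$. As $x_{\Pi u}\in\operatorname{range}V_k$, we get $\|V_\perp^T\Gamma\beta'\|\le9\eta$. ∎

## 4 Main Algorithms

### 4.1 Reading Few Rows

> **Algorithm 1: PCR with a deflated diagonal**
>
> Set $\eta=\epsilon/20$, $\rho=\gamma\eta^2/(2\nu)$, $h=\min(s,\eta^{-2})$ and $m=\lceil Cs\nu h\log(2s)/(\gamma\eta)^2\rceil$.
>
> 1. Find $J$ by Lemma 1.
> 2. Draw $m$ weighted samples, and let $\hat G$ be the average of $aa^T$.
> 3. Let $\hat V$ hold the eigenvectors of $\hat G-\rho D^2$ for its $k$ algebraically largest eigenvalues.
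> 4. Draw $m$ fresh weighted samples $(a_l,b_l)$. Output a vector $\hat\beta\in\operatorname{range}\hat V$ minimizing $\sum_l(b_l-\langle a_l,\hat\beta\rangle)^2$.

*Proof of Theorem 1.* We bound the error of each step and then the runtime. Normalize $\lambda_k=\|y\|=1$ and put
$$\tau=1-\tfrac\gamma2,\qquad H=\rho D^2,\qquad A=\Lambda_+-\tau I,\qquad B=\tau I-\Lambda_-+H_{--}.$$
Then
$$\tfrac\gamma2\Lambda_+\preceq A\preceq\Lambda_+,\qquad B\succeq\tfrac\gamma2I+H_{--}.$$
The variance inflation bound controls the penalty on the retained block. Cauchy–Schwarz for the form $H$ then controls its cross block:
$$H_{++}\preceq\rho\nu\Lambda_+\preceq\eta^2A,\qquad\|B^{-1/2}H_{-+}A^{-1/2}\|\le\eta.\tag{5}$$
The block $H_{--}$ may be arbitrarily large. We have absorbed it into $B$.

**Error of step 2.** For a weighted sample, let $f=A^{-1/2}a_+$ and $g=B^{-1/2}a_-$. Since $\rho\le\gamma/2$, every $v\in\operatorname{range}V_\perp$ satisfies $v_-^TBv_-\ge\rho(\|Dv\|^2+\|v\|^2)$. Lemma 2 therefore gives
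$$\|f\|^2\le R_+:=\frac{12s\nu}\gamma,\qquad\|g\|^2\le R_-:=\frac{3s}\rho=\frac{6s\nu}{\gamma\eta^2}.$$
Both $\mathbb Eff^T$ and $\mathbb Egg^T$ have norm at most $2/\gamma$. By (2), both have trace at most $2s/\gamma$. Also $\mathbb Egf^T=0$. We apply Lemma 3 three times.

| $Y$ | $R$ | $w$ | $t$ |
|---|---|---|---|
| $ff^T$ | $R_+$ | $2R_+/\gamma$ | $1/4$ |
| $gg^T$ | $R_-$ | $2R_-/\gamma$ | $1/4$ |
| $gf^T$ | $\sqrt{R_+R_-}$ | $24s\nu h/\gamma^2$ | $\eta$ |

The hypotheses for the first two rows follow directly from the norm and trace bounds. For the third row,
$$\|\mathbb EYY^T\|\le\frac{2R_+}\gamma\le w,\qquad\|\mathbb EY^TY\|\le\frac2\gamma\min(R_-,sR_+)\le w,\qquad\mathbb E\|Y\|_F^2\le\frac{2sR_+}\gamma\le sw .$$
Our $m$ is large enough in all three cases. With probability at least $0.97$, the error $E=\hat G-G$ thus satisfies
$$-\tfrac14A\preceq E_{++}\preceq\tfrac14A,\qquad E_{--}\preceq\tfrac14B,\qquad\|B^{-1/2}E_{-+}A^{-1/2}\|\le\eta.\tag{6}$$
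Fix a first sample for which (6) holds.

**Error of step 3.** The matrix $\hat G-H-\tau I$ has the form in Lemma 4, with
$$P=A-H_{++}+E_{++},\qquad Q=B-E_{--},\qquad Z=E_{-+}-H_{-+}.$$
By (5) and (6), we have $\frac12A\preceq P\preceq\frac54A$ and $Q\succeq\frac34B$, and we may take $\alpha=4\eta$. Hence $\operatorname{range}\hat V=\operatorname{range}(V_k+V_\perp T)$, where
$$\|T\|\le2\eta,\qquad\|B^{1/2}TA^{-1/2}\|\le3\sqrt{5/3}<4.\tag{7}$$

**Error of step 4.** The output does not depend on the basis of this range, so we use $\Phi=(V_k+V_\perp T)\Lambda_+^{-1/2}$. Then
$$W:=X\Phi=U_k+N,\qquad N=XV_\perp T\Lambda_+^{-1/2},$$
with $U_k^TN=0$ and $\|N\|\le2\eta$. For a fresh sample, write
$$q=\Phi^Ta=u+e,\qquad u=\Lambda_+^{-1/2}a_+,\qquad e=\Lambda_+^{-1/2}T^Ta_- .$$
The second bound in (7) and $A\preceq\Lambda_+$ give $\|e\|\le4\|g\|$. Since $\|u\|^2\le6s\nu\le R_-$, we obtain
$$\|q\|^2\le25R_-,\qquad I\preceq\mathbb Eqq^T\preceq2I,\qquad\mathbb E\|q\|^2\le2s,\qquad\mathbb Eee^T=N^TN\preceq4\eta^2I .$$
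Apply Lemma 3 with $R=25R_-$, $w=2R$ and $t=1/2$. With probability at least $0.99$, the sample average $\hat S$ of $qq^T$ satisfies $\hat S\succeq I/2$.

Let $c=U_k^Ty$, so that $\beta=V_k\Lambda_+^{-1/2}c$ and $\|c\|\le1$. Write $\hat\beta=\Phi\hat c$. The normal equations say that $\hat S(\hat c-c)$ is the sample average of
$$\psi=q\,(b-\langle q,c\rangle).$$
Its mean is $W^T(y-Wc)=N^T(y-Nc)$, which has norm at most $3\eta$. Its second moment satisfies
$$\begin{aligned}\tfrac13\mathbb E\|\psi\|^2&\le\mathbb E\|q\|^2b^2+\mathbb E\|q\|^2\langle u,c\rangle^2+\mathbb E\|q\|^2\langle e,c\rangle^2\\&\le6s+\min(25R_-,\,12s^2\nu)+100\eta^2R_-\\&=O(s\nu h/\gamma).\end{aligned}$$
By Chebyshev's inequality, the sample average of $\psi$ has norm at most $4\eta$ with probability at least $0.99$. Then $\|\hat c-c\|\le8\eta$ and $\|\hat c\|\le2$. Finally,
$$X(\hat\beta-\beta)=U_k(\hat c-c)+N\hat c,\qquad\hat\beta-\beta=V_k\Lambda_+^{-1/2}(\hat c-c)+V_\perp T\Lambda_+^{-1/2}\hat c .$$
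Both vectors have norm at most $12\eta\le\epsilon$. The total failure probability is at most $0.05$.

**Runtime.** Drawing and reading the rows takes time $O(md\log 2nd)$, and $D$ is read from the tree of $X^T$. Step 1, forming $\hat G$, and the linear algebra in steps 3 and 4 take time $O(md^2+d^3)$. ∎

### 4.2 Removing the Dependence on the Dimension

Lemma 6 reduces the problem to one with small $K$, provided we have a rough upper estimate of $\lambda_k$. The columns in $J$ supply one.

> **Algorithm 2: PCR with shrunken columns**
>
> 1. Find $J$ and $F$ by Lemma 1.
> 2. Draw $\lceil Cs\nu\log2s\rceil$ weighted samples, and form only the $J\times J$ block of the average $\hat G$ of $aa^T$. Let $\mu$ be the $k$-th largest eigenvalue of this block, or $0$ if $|J|<k$. Set $\bar\lambda=2(\mu+3F)$.
> 3. Define $\Gamma$ as in Lemma 6, with $\eta=\epsilon/20$ and $t=\gamma\eta^2/(\nu\bar\lambda)$.
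> 4. Apply Lemma 5 to $X\Gamma$ with gap $\gamma/2$, error $\epsilon/4$ and $K'=Cs^2\nu/(\gamma\epsilon^2)$. Output the description $\hat\beta=\Gamma R^Tz$.

*Proof of Theorem 2.* We first bound $\bar\lambda$. By Lemma 2, the columns outside $J$ contribute at most $3F$ to $\operatorname{tr}\hat G$. Weyl's inequality, applied to the Gram matrix of the sampled rows, gives
$$\mu\le\lambda_k(\hat G)\le\mu+3F.$$
Lemma 3 applied to $uu^T$, with $R=w=6s\nu$, gives $\hat G_{++}\succeq\Lambda_+/2$ with probability at least $0.99$. In that case $\lambda_k(\hat G)\ge\lambda_k/2$.

By the min–max principle, $\lambda_k(\hat G)\le\sum_{i\ge k}v_i^T\hat Gv_i$. By (2), this sum has mean at most $s\lambda_k$. Markov's inequality now shows that, with probability at least $0.98$,
$$\lambda_k\le\bar\lambda\le206\,s\lambda_k .$$

On this event, Lemma 6 applies and gives $\|X\Gamma\|_F^2/\sigma_k(X\Gamma)^2\le K'$. Rescaling contributes $11\epsilon/20$ to each relative error in (1). Since $\|\Gamma\|\le1$ and $\sigma_k\le\sqrt2\|X\Gamma\|_F$, step 4 contributes at most $\sqrt2\epsilon/4$. Thus $\hat\beta$ is an $\epsilon$-solution with probability at least $0.94$.

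For the runtime, we must simulate $SQ(X\Gamma)$. The matrix $\Gamma$ is constant on each of $O(s\log 2d)$ pieces, namely the columns of $J$ and the intervals from Lemma 1. The weight of each piece is stored, both in every row and in the whole matrix. This gives all the required norms. To sample within a row, choose a piece by its rescaled weight and descend the row's tree. To sample a row, choose a column in the same way and then an entry of that column. Each access takes time $O(s\log 2nd)$, which proves the bounds for the description and for an entry.

To sample from $\hat\beta$, draw $j$ proportionally to $\|R(\cdot,j)\|^2$, and accept it with probability $\hat\beta(j)^2/(\|z\|^2\|R(\cdot,j)\|^2)$. This is at most $1$ by Cauchy–Schwarz. The expected number of trials is
$$\frac{\|z\|^2\|R\|_F^2}{\|\hat\beta\|^2}=O\!\left(\frac{K'\|y\|^2}{\lambda_k\|\hat\beta\|^2}\right).\qquad∎$$

## 5 Lower Bounds

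We hide $h$ signs in the second principal component. The rows that carry information about them are rare, and they have the same entrywise magnitudes as the rows that conceal them. We then use Assouad's method [20].

*Proof of Theorem 3.* Slightly increasing $\gamma$ and $\epsilon$ makes the problem easier, so we may assume they are rational. Let $r\ge4$ be the largest power of two not exceeding $s/2$, and set
$$d=2r,\qquad\delta=12\epsilon,\qquad h=\min(r-1,\lfloor\delta^{-2}\rfloor),\qquad\ell=r\lfloor\nu/4\rfloor,\qquad\xi=2\gamma\delta\le\tfrac14 .$$
From a Hadamard matrix, take orthonormal vectors $u_0,u$ supported on the first $r$ coordinates and $w_0,\dots,w_h$ supported on the last $r$. On their supports, all entries are $\pm r^{-1/2}$.

**The instances.** Fix $\theta\in\{\pm1\}^h$. The matrix $X$ has $N$ hidden rows in uniformly random order, where $N$ is large and makes the counts below integers. Each hidden row is $\sqrt{\ell/N}$ times one of the following vectors:

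- $z=u_0+\sqrt h\,w_0$, for a fraction $1-1/\ell$ of the rows;
- $u\pm\sqrt h\,w_j$, for a fraction $(1\pm\xi\theta_j)/(2\ell h)$, for each $j=1,\dots,h$.

There are also $h+1$ public rows. One is $\alpha u$, where $\alpha=\sqrt{1-2\gamma\delta^2}$, and the others are $\sqrt{1-2\gamma}\,w_j$ for $j=1,\dots,h$. The response $y$ is the indicator of the row $\alpha u$.

Neither $y$ nor any $|X(i,j)|$ depends on $\theta$ or on the order. So every value in the trees is known in advance, except for the signs in the hidden rows.

To center the data, stack $(X,y)/\sqrt2$ on its negative. This preserves $G$, $X^Ty$ and $\|y\|$, and each new row is determined by one old row. It therefore suffices to analyze $(X,y)$.

**Regularity.** Put $w_\theta=h^{-1/2}\sum_{j=1}^h\theta_jw_j$. Summing over the rows gives
$$G=(\ell-1)zz^T+(2-2\gamma\delta^2)uu^T+(2-2\gamma)\sum_{j=1}^hw_jw_j^T+2\gamma\delta\,(uw_\theta^T+w_\theta u^T).$$
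The top eigenvector is proportional to $z$, with $\lambda_1=(\ell-1)(h+1)$. The second is $v_2=(u+\delta w_\theta)/\sqrt{1+\delta^2}$, with $\lambda_2=2$. The other nonzero eigenvalues are $2-2\gamma$, with multiplicity $h-1$, and $2-2\gamma-2\gamma\delta^2\ge1$. So the gap condition holds, and $s(X)\le d\le s$.

Let $\omega=\ell/r+1$. The squared column norms are at most $\omega$ on the first $r$ coordinates and at most $h\omega$ on the others. Therefore
$$\nu(X)\le\sum_{i=1}^2\frac{\|Dv_i\|^2}{\lambda_i}\le\frac{h\omega}{\lambda_1}+\frac{\omega(1+\delta^2h)}2\le2\omega\le\nu .$$

**A solution reveals most of $\theta$.** Since $X^Ty=\alpha u$,
$$\beta=\frac{\alpha\,(u+\delta w_\theta)}{2(1+\delta^2)},\qquad\theta_j\langle\beta,w_j\rangle\ge\frac\delta{3\sqrt h}.$$
We have $G\succeq I$ on the invariant subspace spanned by $u,w_1,\dots,w_h$. Hence either inequality in (1) implies $\sum_{j=1}^h\langle\hat\beta-\beta,w_j\rangle^2\le\epsilon^2$. The sign of $\langle\hat\beta,w_j\rangle$ then equals $\theta_j$ for all but a fraction $9\epsilon^2/\delta^2=1/16$ of the indices. For uniformly random $\theta$, a correct algorithm thus recovers an expected fraction of at least $\frac23\cdot\frac{15}{16}=\frac58$ of the signs.

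**Few rows do not.** Suppose the algorithm reads entries of at most $q=\lfloor\ell h/(150\xi^2)\rfloor$ hidden rows. Give it those rows in full. However it chooses the positions, it sees draws without replacement from the hidden rows. These are within total variation distance $q^2/N$ of independent draws, and we take $N\ge20q^2$.

The laws of one draw for two vectors $\theta$ that differ only at $j$ have Kullback–Leibler divergence
$$\frac\xi{\ell h}\ln\frac{1+\xi}{1-\xi}\le\frac{3\xi^2}{\ell h}.$$
By Pinsker's inequality, the laws of $q$ independent draws differ by at most $0.1$ in total variation. The algorithm's two views therefore differ by at most $0.2$. So it guesses each $\theta_j$ correctly with probability at most $0.6<5/8$, a contradiction.

Hence more than $\ell h/(150\xi^2)$ rows are needed. The theorem follows because $\ell=\Omega(s\nu)$, $h=\Omega(\min(s,\epsilon^{-2}))$ and $\xi=24\gamma\epsilon$. ∎

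The tree for $X^T$ is not needed for runtimes polynomial in $K$, as Lemma 5 shows. It is essential for ours.

**Proposition 1.** *If only $X$ and $y$ are stored, finding a $\frac15$-solution with probability $2/3$ takes $\Omega(n)$ accesses, even for $(2,1,1)$-regular inputs with $d=k=2$.*

*Proof.* Let the first row be $(0,1)$, and let $y$ be its indicator. Let all other rows be $(1,0)$, except that one row at an unknown position may also be $(0,1)$. For $n\ge4$, both cases are regular with $\sigma_2\ge1$. The coefficient $\beta(2)$ is $1$ without the exceptional row and $1/2$ with it, so a $\frac15$-solution distinguishes the cases. All row norms equal $1$, so the stored values differ only inside the tree of the exceptional row. Detecting it is an unstructured search over $n-1$ positions. ∎

## 6 Conclusion

With sampling access to both rows and columns, the cost of PCR is set by the gap, the effective number of variables, and the collinearity that remains in the estimator. The collinearity that PCR discards adds no further cost, and neither does the spread of the column norms. In these parameters, Theorems 1 and 3 determine the number of data points needed up to one logarithm.

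The bound on $\nu$ must be supplied in advance. In the example of Section 1, take $x$ with entries $\pm n^{-1/2}$ and $L$ very large. Flipping one sign in the second column then raises $\nu(X)$ from $1$ to order $n$, and no sublinear algorithm can detect the flip. We have also not optimized the polynomial in Theorem 2. The best number of individual entries to read, as opposed to rows, remains open.
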